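\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cD}{\mathcal{D}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\reg}{reg}

\title{Value Alignment Verification at a Cost Set by Divergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Before relying on an autonomous agent, a person would like to confirm that it shares their values, using far fewer questions than it would take to learn its reward. For a rational robot with $k$ reward features, this means testing whether its reward lies in a convex cone, which may have arbitrarily many facets. We measure the robot's departure from the human by a \textit{value divergence} $D$, which is zero when their rewards agree and finite exactly when the robot's reward lies in the cone. For every cone we construct a randomized test that, with high probability, does not certify a robot outside the cone, and certifies a robot inside it after $(1+D)\operatorname{polylog}(k+D)$ comparisons between lotteries. The bound has no other dependence on the number of states, actions or environments, on the horizon, or on the distance to the boundary. We prove that the linear dependence on $D$ is necessary in the worst case, and that every deterministic test needs at least $k$ queries. Finally, we show that $\widetilde O(1+k\eta/\epsilon)$ yes/no answers separate robots with regret at most $\eta$ in all MDPs from robots with regret at least $\epsilon$ in some MDP.
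\end{abstract}

\section{Introduction}
A person who hands a risky task to an autonomous agent has reason to check first that the agent will act as they would wish. Brown, Schneider, Dragan and Niekum~\cite{brown} made this into a query problem, which they compared to a driver's test. For a rational robot whose reward is linear in $k$ known features, they reduced exact verification to membership in an \textit{aligned reward polytope}. Their tests either recover the robot's reward or check the non-redundant half-spaces of the polytope one at a time. Recovery reads $k$ numbers, and the polytope can have a facet for nearly every state-action pair. Their constant-query test for multiple MDPs reads two entire policies. This leaves open the question behind their program: \textbf{how much cheaper is it to verify a robot's values than to learn them?}

We show that the cost of verification can be governed by how different the robot is from the human, with the number of features entering only through logarithms. Each aligned reward defines a probability distribution on the human's requirements, which favors those that the reward comes close to violating. The value divergence $D$ is the Kullback--Leibler divergence between the human's distribution and the robot's. Our main theorem certifies alignment with $\widetilde O(1+D)$ preference queries. The guarantee against misaligned robots is exact: a robot fails with high probability if it violates even one requirement, by any amount. The theorem makes no assumption on the shape of the aligned cone, so it applies to continuous domains, to infinite families of environments, and to arbitrary consistent lists of human preferences.

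We proceed in stages. We first show that a robot of small divergence can be located to small Euclidean error with few queries. That error may still be enormous compared with the robot's distance to the boundary of the cone. We then show that the directions in which it matters can be found one after another, and that the total work spent on them is controlled by $D$. A fresh search for each direction would make the cost quadratic in $D$, so we show how to reuse a logarithmic number of random sketches for all of them. The geometric estimates rest on results about log-concave measures due to Bizeul and Klartag~\cite{bk}, E.~Milman~\cite{milman}, and Klartag and Lehec~\cite{kl}.

Finally, we give matching lower bounds, and in Section~\ref{sec:multi} we obtain a test for all MDPs on a given state space that controls both false positives and false negatives.

\section{Related work}

\paragraph{Value Alignment Verification:}
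The problem, the rationality assumption and the aligned reward polytope come from \cite{brown}. That paper also observes that random preferences shrink the volume of the set of consistent rewards quickly. A volume bound does not exclude each misaligned reward, which is what we require.

\paragraph{Reward Learning:}
Active reward learning~\cite{amin,sadigh} estimates the whole reward, and a direction in $\R^k$ takes $\Omega(k)$ bits to describe to constant accuracy. Point location~\cite{hklm} decides membership in a cone with $n$ facets using $\widetilde O(k\log n)$ linear comparisons. Our bound is sublinear in $k$ when $D$ is small and does not involve $n$. Like \cite{ge}, we allow a comparison in any direction of feature space.

\paragraph{Sketching:}
When the cone is the positive orthant, our problem is close to finding heavy hitters~\cite{ccf,cm}. Needell, Swartworth and Woodruff~\cite{nsw} give nearly tight bounds for testing membership in the positive semidefinite cone with an additive gap. These methods use the special structure of the two cones, and we know of no earlier divergence bound for a general cone. Following a coarse recovery by a Gaussian sketch of the residual is an idea from randomized approximation theory~\cite{mathe,heinrich}. Our first lower bound uses the averaging argument of \cite{acd}.

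\paragraph{Interior-Point Methods and Adaptive Reuse:}
Our divergence is the Bregman divergence of the universal barrier~\cite{nn,guler}, whose relation to isotropic convex bodies is developed in \cite{klcones}. Path following is combined with heavy-hitter sketches in fast linear programming~\cite{blss}. Bounding overfitting by the length of a transcript is due to \cite{dwork,ladder}. For adaptively changing inputs, robust heavy-hitter sketches have an overhead of about the square root of the number of uses~\cite{cohen}. Our vector is fixed and can be measured directly, and we use this to make the overhead polylogarithmic.

\section{Notation}
An environment consists of states, actions, transition probabilities and a discount factor $\gamma$. Rewards are linear in shared features $\phi(s)\in\R^k$. The human's weights are $w$ and the robot's unknown weights are $u$. We write $\Phi^s_\pi$ for the expected discounted feature counts of policy $\pi$ from state $s$, and $\Phi^{(s,a)}_\pi$ when the first action is $a$. Thus $V^\pi_w(s)=w\cdot\Phi^s_\pi$. A rational robot follows a policy that is optimal for $u$ from every state.

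We write $|\cdot|$ for the Euclidean norm and $G$ for a standard Gaussian vector. Logarithms are natural. The letters $C$ and $c$ denote positive universal constants that may change from line to line, and $\widetilde O$ hides polylogarithmic factors. For symmetric matrices, $\preceq$ is the positive semidefinite order.

\section{Verification with Preference Queries}\label{sec:main}
In this section we first define the aligned cone and the value divergence. Next we state the main theorem and describe the test. We end with lower bounds. Full proofs are in Appendix~\ref{app}.

\subsection{Requirements and Query Types}
A \textit{requirement} is a pair of options, such as trajectories or policies, that the robot must rank as the human does. We identify it with the difference $\theta$ of their expected feature counts, with the preferred option first.

\begin{definition}
Let $\Theta\subset\R^k\setminus\{0\}$ be a nonempty set of requirements with $\inf_{\theta\in\Theta}\theta\cdot w/|\theta|>0$, and let $\cQ$ be the closed convex cone that it generates. The \textbf{aligned cone} is
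\[
\cC=\{u\mid\theta\cdot u>0\text{ for all }\theta\in\cQ\setminus\{0\}\}.
\]
\end{definition}

This covers the following settings.
\begin{itemize}
\item \textit{Exact alignment.} In a finite MDP where the human has a unique optimal policy $\pi^*$, take the vectors $\Phi^{(s,\pi^*(s))}_{\pi^*}-\Phi^{(s,a)}_{\pi^*}$ with $a\ne\pi^*(s)$. Then $\cC$ is the aligned reward polytope of \cite{brown}. By policy improvement, it consists of exactly the rewards whose only optimal policy is $\pi^*$.
\item \textit{Approximate alignment.} In any family of environments with bounded feature counts, take all vectors $\Phi^s_{\pi^*}-\Phi^s_\pi$ whose value to the human exceeds $\epsilon>0$. A rational robot with $u\in\cC$ then loses at most $\epsilon$ from every state of every environment.
\item \textit{Implicit human values.} Take any finite consistent list of strict preferences, and let $w$ be any reward that satisfies them.
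\end{itemize}

Only the projection of a reward onto the span of $\Theta$ matters, so we assume that $\Theta$ spans $\R^k$. One query suffices when $k=1$, so we assume $k\ge2$.

A \textit{preference query} asks whether $x\cdot u>0$, for a vector $x\in\R^k$ chosen by the tester. This is a comparison of two lotteries. Write $x=\sum_ic_i\theta_i$ with $\theta_i\in\Theta$, and draw $i$ with probability proportional to $|c_i|$. The first lottery gives the preferred option of $\theta_i$ if $c_i>0$ and the other option otherwise. The second lottery does the reverse. The robot strictly prefers the first exactly when $x\cdot u>0$. Tests know $\Theta$ and $w$, and may be adaptive and randomized.

For reward vectors we write $v\preceq z$ if $\theta\cdot v\le\theta\cdot z$ for all $\theta\in\cQ$. For $z\in\cC$ we define a compact convex set and a norm by
\[
K_z=\{\theta\in\cQ\mid\theta\cdot z=1\},\qquad\|v\|_z=\max_{\theta\in K_z}|\theta\cdot v|.
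\]
Thus $\|v\|_z\le t$ means $-tz\preceq v\preceq tz$: adding $v$ to $z$ changes every value gap by at most a fraction $t$.

\subsection{Value Divergence}
A Boltzmann-rational agent with reward $u$ would get requirement $\theta$ wrong with odds $e^{-\theta\cdot u}$. For $u\in\cC$, normalizing these odds gives a probability density on $\cQ$,
\[
q_u(\theta)=e^{-\theta\cdot u}/Z(u),\qquad Z(u)=\int_{\cQ}e^{-\theta\cdot u}\,d\theta.
\]

\begin{definition}
The \textbf{value divergence} of $u\in\cC$ is $D(u)=\min_{\lambda>0}\KL(q_w\|q_{\lambda u})$. For $u\notin\cC$ we set $D(u)=\infty$.
\end{definition}

The divergence vanishes exactly on positive multiples of $w$. It is unchanged by rescaling either reward or by a linear change of features. Let $b$ be the centroid of $K_w$. We call $u$ \textit{normalized} if $b\cdot u=1$.

\begin{lemma}\label{lem:basic}
Let $u\in\cC$, and let $\vartheta$ be uniform on $K_w$.
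\begin{enumerate}
\item[(a)] $D(u)=\log\E\big[(b\cdot u/\vartheta\cdot u)^k\big]$. If $u$ is normalized, then $D(u)=\KL(q_w\|q_u)=\log(Z(u)/Z(w))$.
\item[(b)] If $\alpha w\preceq u\preceq\alpha'w$ with $\alpha>0$, then $D(u)\le k\log(\alpha'/\alpha)$.
\item[(c)] If $u$ is normalized, then $k^{-1}e^{-D(u)-1}\,w\preceq u\preceq kw$.
\end{enumerate}
\end{lemma}

\subsection{Provable Verification at the Cost of the Divergence}
The following theorem is our main result.

\begin{theorem}\label{thm:main}
For every aligned cone $\cC\subset\R^k$, every $d\ge1$ and every $\delta\in(0,1/3]$, there is a test that makes $O\big(d\log^{15}(k+d)\log(1/\delta)\big)$ preference queries and has the following properties.
\begin{enumerate}
\item Every robot with $u\notin\cC$ passes with probability at most $\delta$.
\item Every robot with $D(u)\le d$ passes with probability at least $1-\delta$.
\end{enumerate}
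\end{theorem}

The tester need not know the divergence in advance.

\begin{corollary}\label{cor:anytime}
There is a single procedure that certifies any given $u\notin\cC$ with probability at most $\delta$, and that with probability at least $1-\delta$ certifies any given $u\in\cC$ within
\[
O\big((1+D(u))\log^{16}(k+1+D(u))\log(1/\delta)\big)
\]
preference queries.
\end{corollary}
\begin{proof}
For $i=0,1,\dots$, run the test with $d=2^i$ and error $\delta/(2(i+1)^2)$, and certify the robot when it first passes. The errors sum to less than $\delta$. If $u\in\cC$, the procedure stops with probability at least $1-\delta$ by the first $i$ with $2^i\ge D(u)$.
\end{proof}

We now describe the test. Put $\Lambda=\log(k+d)$, choose feature coordinates in which $\Cov(q_w)=I$, and let
\[
\cU=\{u\mid b\cdot u=1,\ D(u)\le d\}.
\]
The first query checks that $b\cdot u>0$. Answers do not depend on the scale of $u$, so we may then regard $u$ as normalized. The query $x-tb$ now compares $x\cdot u$ with $t$, and binary search measures any linear functional of $u$.

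\subsubsection{Step 1: A Coarse Estimate}
All the geometry that we need is contained in one lemma.

\begin{lemma}\label{lem:geometry}
There are $r=C\Lambda\sqrt d$ and $\beta=C\Lambda^2$ with the following properties.
\begin{enumerate}
\item[(a)] There is a set $\cN\subseteq\cU$ of at most $e^d$ points such that every $u\in\cU$ is within Euclidean distance $r$ of $\cN$.
\item[(b)] For every $u\in\cU$ there is a matrix $A\succeq0$ with $\log\det(I+A)\le2d$ and $\E\|(I+A)^{-1/2}G\|_u\le\beta$.
\end{enumerate}
\end{lemma}
\begin{proof}[Proof sketch]
The divergence is a log-moment generating function of $q_w$. It therefore bounds the expected maximum of $e^d$ linear functionals under $q_w$. Comparison with a Gaussian and Sudakov's inequality give (a). For (b), the covariance of $q_u$ describes the shape of the cone near $u$, and each of its large eigenvalues contributes to the divergence (see Appendix~\ref{app:geometry}).
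\end{proof}

By part (a), $O(d)$ random measurements find $u_0\in\cN$ with $|u-u_0|^2\le S$, where $S=(4r+2)^2$. By part (b), the cone leaves room around $u$ for Gaussian error of size $1/\operatorname{polylog}$ in each coordinate, except in the directions recorded by $A$. The difficulty is that $A$ depends on the unknown $u$.

\subsubsection{Step 2: Following a Path to the Robot}
We follow the rewards $u+tw$ as $t$ is repeatedly halved, starting from $t=k$. We keep a known reward $z$ whose value gaps are within a factor of two of those of $u+tw$. To move to the next $t$, we need an estimate $\hat u$ for which $\|u-\hat u\|_z$ is small. We also keep a matrix $T$ that magnifies the directions in which $u$ has been measured precisely. The next lemma says where to magnify, and bounds the total amount of magnification by $2d$. Put $B=20\beta(1+\log k)$ and
\[
\Psi(T)=\log\det(I+T^{-\top}AT^{-1}).
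\]

\begin{lemma}\label{lem:rescale}
Suppose that $z\in\cC$, $T^\top T\succeq I$ and $\E\|T^{-1}G\|_z>B$. There is an orthogonal projection $\Pi$ of rank $j\ge1$, determined by $T$ and $z$, with the following property. If $u\in\cU$ satisfies $u\preceq2z$ and $A$ is as in Lemma~\ref{lem:geometry}, then $\Psi((I+\Pi)T)\le\Psi(T)-j$.
\end{lemma}

\subsubsection{Step 3: Reusing Sketches}
Once no more magnification is needed, a large error must show up along one of finitely many directions.

\begin{lemma}\label{lem:dictionary}
There is $\tau=c/(B\Lambda)$ with the following property. Let $h$ be a norm on $\R^k$ with $\E h(G)\le B$. Then $h(x)\le2B|x|$ for all $x$. Moreover, there are sets $\cD_\ell$ of at most $e^{2\ell}$ unit vectors, indexed by finitely many positive integers $\ell$, such that $h(x)\le1/32$ whenever $|x|^2\le S$ and $|e\cdot x|\le\tau\sqrt\ell$ for all $\ell$ and all $e\in\cD_\ell$.
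\end{lemma}

We search for such directions using random sketches of $u-u_0$, and we measure each direction that a sketch reports. The norm $h=\|T^{-1}\cdot\|_z$ depends on earlier reports, so it is not independent of the sketches. We therefore keep $O(\Lambda)$ sketches with increasing thresholds, and consult each one only when all earlier ones report nothing. We prove that each sketch makes at most half as many reports as its predecessor, when a report from $\cD_\ell$ is given weight $\ell$. It follows that a perfect sketch placed at the end of the list would never report anything (see Appendix~\ref{app:complete}).

\subsubsection{Step 4: An Independent Check}
The first three steps are designed for robots in $\cU$, and could be misled by other robots. We stop when $\hat u\succeq z/4$. At that point, $u\notin\cC$ would force $\|u-\hat u\|_z\ge1/4$, which one fresh sketch detects.

\subsection{Lower Bounds}
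The dependence on $d$ in Theorem~\ref{thm:main} is optimal up to the logarithmic factors, and randomization is necessary.

\begin{theorem}\label{thm:lower}
Consider tests with the two properties of Theorem~\ref{thm:main} for $\delta=1/3$.
\begin{enumerate}
\item[(a)] For every $k\ge2$ and $1\le d\le k/\log k$, there is a finite MDP for which every test needs $d/1000$ queries, even if a query returns the real number $x\cdot u$.
\item[(b)] For every $d\ge1$, there is a finite MDP with $k=3$ for which every test needs $cd$ preference queries.
\item[(c)] For every aligned cone, a deterministic test that passes $w$ and fails all $u\notin\cC$ needs at least $k$ queries.
\end{enumerate}
\end{theorem}

In (a) the divergence comes from many small disagreements, and in (b) it comes from nearness to the boundary. Both must be paid for (see Appendix~\ref{app:lower}).

\section{Case Study}\label{sec:case}
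Suppose that the robot faces $k$ separate decisions. In decision $i$ it can either collect one unit of feature $i$ or collect nothing, and the human values all features equally. Then $\cC$ is the positive orthant, $w=(1,\dots,1)$, and $q_u$ is a product of exponential distributions. For $u\in\cC$,
\begin{equation}\label{eq:orthant}
D(u)=k\log\frac{\frac1k\sum_iu_i}{(\prod_iu_i)^{1/k}}\le\KL(q_w\|q_u)=\sum_i(u_i-1-\log u_i).
\end{equation}
Checking the facets takes $k$ queries. A robot whose weights are all within $\eta\le1/2$ of the human's has $D\le\eta^2k$. If $j$ of its weights are instead as small as $1/M$, the bound increases by at most $j\log M$. Such a robot is certified with $\widetilde O(1+\eta^2k+j\log M)$ queries, although the tester is not told which weights are small. Changing the sign of any one weight makes it fail. Theorem~\ref{thm:main} extends this behavior to cones that have no coordinate structure.

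\section{Generalization to Multiple MDPs}\label{sec:multi}
We now state a consequence purely in terms of behavior. Let $X\subset\R^k$ be a compact convex set with $X=-X$. We regard each $x\in X$ as a choice between two options whose feature counts differ by $x$. The robot's worst-case regret on these choices is
\[
\reg(u)=\max\{w\cdot x\mid x\in X,\ u\cdot x\le0\}.
\]
In particular, let $\mathcal S$ be any state space for which $\phi(\mathcal S)$ is compact, and take $X=\operatorname{conv}\phi(\mathcal S)-\operatorname{conv}\phi(\mathcal S)$. Then
\begin{equation}\label{eq:regret}
\reg(u)=\sup\,(1-\gamma)\big(V^*_w(s)-V^\pi_w(s)\big),
\end{equation}
where the supremum is over all environments on $\mathcal S$, all states $s$, and all policies $\pi$ that are optimal for $u$. Actions, transitions and discount factors are arbitrary.

\begin{theorem}\label{thm:multi}
Let $\epsilon>0$ and $0\le\eta\le\epsilon/2$. For every $X$ there is a test with $O\big((1+k\eta/\epsilon)\log^{15}(2k)\log(1/\delta)\big)$ preference queries that passes any robot with $\reg(u)\le\eta$ and fails any robot with $\reg(u)\ge\epsilon$, each with probability at least $1-\delta$.
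\end{theorem}

See Appendix~\ref{app:multi} for the proofs of \eqref{eq:regret} and the theorem. For $\eta=\epsilon/k$, polylogarithmically many bits suffice for all MDPs at once, even on an infinite state space. The two-query test of \cite{brown} reads an action at every state of each of its two environments.

\section{Discussion}
We showed that alignment with any cone of linear requirements can be certified with a number of preference queries that is nearly linear in the value divergence. Verification is therefore much cheaper than reward learning whenever the divergence is much smaller than the number of features. For a robot with divergence of order $k$ or more, the theorem promises no such saving.

Our assumptions limit what this means in practice. As in \cite{brown}, the robot shares the human's features and answers according to its reward. It must also compare finely tuned lotteries exactly. We count only queries: the test uses exponentially large nets, and we have not tried to reduce the power of the logarithm. Our lower bounds hold for particular cones, and other cones may admit cheaper tests. We also do not claim that Theorem~\ref{thm:multi} is optimal, and we do not know whether $\eta/\epsilon$ can be replaced by its square for every $X$. A polynomial-time test and a test for noisy robots are natural next steps.

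\begin{thebibliography}{99}
\small
\bibitem{amin} K. Amin and S. Singh. Towards resolving unidentifiability in inverse reinforcement learning. arXiv:1601.06569, 2016.
\bibitem{acd} E. Arias-Castro, E. Cand\`es, and M. Davenport. On the fundamental limits of adaptive sensing. \textit{IEEE Trans. Inform. Theory}, 2013.
\bibitem{bk} P. Bizeul and B. Klartag. Distances between non-symmetric convex bodies: optimal bounds up to polylog. arXiv:2510.20511, 2025.
\bibitem{ladder} A. Blum and M. Hardt. The Ladder: a reliable leaderboard for machine learning competitions. \textit{ICML}, 2015.
\bibitem{blss} J. van den Brand, Y. T. Lee, A. Sidford, and Z. Song. Solving tall dense linear programs in nearly linear time. \textit{STOC}, 2020.
\bibitem{brown} D. S. Brown, J. Schneider, A. Dragan, and S. Niekum. Value alignment verification. \textit{ICML}, 2021. arXiv:2012.01557.
\bibitem{ccf} M. Charikar, K. Chen, and M. Farach-Colton. Finding frequent items in data streams. \textit{ICALP}, 2002.
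\bibitem{cohen} E. Cohen, X. Lyu, J. Nelson, T. Sarl\'os, M. Shechner, and U. Stemmer. On the robustness of CountSketch to adaptive inputs. arXiv:2202.13736, 2022.
\bibitem{cm} G. Cormode and S. Muthukrishnan. An improved data stream summary: the count-min sketch and its applications. \textit{J. Algorithms}, 2005.
\bibitem{dwork} C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth. Generalization in adaptive data analysis and holdout reuse. \textit{NeurIPS}, 2015.
\bibitem{ge} L. Ge, D. Halpern, G. Kehne, and Y. Vorobeychik. Linear social choice with few queries: a moment-based approach. arXiv:2603.19510, 2026.
\bibitem{guler} O. G\"uler. Barrier functions in interior point methods. \textit{Math. Oper. Res.}, 1996.
\bibitem{heinrich} S. Heinrich. Lower bounds for the complexity of Monte Carlo function approximation. \textit{J. Complexity}, 1992.
\bibitem{hklm} M. Hopkins, D. Kane, S. Lovett, and G. Mahajan. Point location and active learning: learning partitions almost optimally. \textit{FOCS}, 2020.
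\bibitem{klcones} B. Klartag. Isotropic constants and Mahler volumes. \textit{Adv. Math.}, 2018.
\bibitem{kls} B. Klartag. Logarithmic bounds for isoperimetry and slices of convex sets. \textit{Ars Inveniendi Analytica}, 2023.
\bibitem{kl} B. Klartag and J. Lehec. Affirmative resolution of Bourgain's slicing problem using Guan's bound. \textit{Geom. Funct. Anal.}, 2025.
\bibitem{mathe} P. Math\'e. Random approximation of Sobolev embeddings. \textit{J. Complexity}, 1991.
\bibitem{milman} E. Milman. On the mean-width of isotropic convex bodies and their associated $L_p$-centroid bodies. \textit{IMRN}, 2015. arXiv:1402.0209.
\bibitem{nsw} D. Needell, W. Swartworth, and D. P. Woodruff. Testing positive semidefiniteness using linear measurements. \textit{FOCS}, 2022. arXiv:2204.03782.
\bibitem{nn} Y. Nesterov and A. Nemirovskii. \textit{Interior-Point Polynomial Algorithms in Convex Programming}. SIAM, 1994.
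\bibitem{sadigh} D. Sadigh, A. Dragan, S. Sastry, and S. Seshia. Active preference-based learning of reward functions. \textit{RSS}, 2017.
\end{thebibliography}

\appendix
\section{Theory and Proofs}\label{app}

\subsection{Results Used Without Proof}
A random vector is \textit{isotropic} if it has mean zero and identity covariance.
\begin{enumerate}
\item[(F1)] Let $X$ be an isotropic log-concave vector in $\R^n$, $n\ge2$. If $h:\R^n\to[0,\infty)$ is convex and positively homogeneous, then $\E h(G)\le C\log n\cdot\E h(X)$. This is \cite[Theorem 1.5]{bk}, combined with the bound on the KLS constant in \cite{kls}.
\item[(F2)] If the uniform distribution on a convex body $K\subset\R^n$ is isotropic, then $\E\max_{x\in K}|x\cdot G|\le Cn\log^2(1+n)$. This is due to \cite{milman}. See \cite[Corollary 1.7]{bk} for the statement without symmetry.
\item[(F3)] A log-concave probability density on $\R^n$ with covariance $\Sigma$ is at most $C^n/\sqrt{\det\Sigma}$. This is the slicing theorem~\cite{kl} in its form for log-concave measures.
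\end{enumerate}
We also use three standard Gaussian facts. Sudakov's inequality says that $\E\max_iG\cdot x_i\ge c\rho\sqrt{\log n}$ if $x_1,\dots,x_n$ are pairwise at distance at least $\rho$. The expectation of a convex function of a centered Gaussian vector is monotone in its covariance. Finally, $\Pr[\chi^2_n>2n+3x]\le e^{-x}$.

\subsection{Proof of Lemma~\ref{lem:basic}}
Write a point of $\cQ$ as $\theta=t\vartheta$, with $t=\theta\cdot w$ and $\vartheta\in K_w$. Lebesgue measure is proportional to $t^{k-1}\,dt\,d\vartheta$. Under $q_w$, therefore, $t$ has the Gamma distribution with shape $k$, and $\vartheta$ is independent and uniform. In particular, the mean of $q_w$ is $kb$. Integrating out $t$ gives $Z(u)/Z(w)=\E(\vartheta\cdot u)^{-k}$. Hence
\[
\KL(q_w\|q_{\lambda u})=\log\frac{Z(u)}{Z(w)}-k\log\lambda+k(\lambda\,b\cdot u-1).
\]
The minimum is at $\lambda=1/(b\cdot u)$, which proves (a). Part (b) follows since $b\cdot u\le\alpha'$ and $\vartheta\cdot u\ge\alpha$.

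For (c), recall the Minkowski--Radon inequality for the centroid of a $(k-1)$-dimensional convex body: if $\theta\in K_w$, then $b-(\theta-b)/(k-1)\in K_w$. This point has positive inner product with $u$, so $\theta\cdot u\le k$.

Now let $g=\min_{\theta\in K_w}\theta\cdot u$, attained at $\theta_0$. If $kg\ge1$, the lower bound is immediate. Otherwise, the set $(1-kg)\theta_0+kgK_w$ lies in $K_w$ and has relative volume $(kg)^{k-1}$. The average of $\theta\cdot u$ over it is at most $(k+1)g$. By (a) and Jensen's inequality,
\[
e^{D(u)}\ge\frac{(kg)^{k-1}}{((k+1)g)^k}\ge\frac1{ekg}.\qquad\qed
\]

In coordinates with $\Cov(q_w)=I$, part (c) also shows that every $u\in\cU$ satisfies
\begin{equation}\label{eq:size}
|u|^2\le\E_{q_w}(\theta\cdot u)^2\le k^2\,\E t^2=k^3(k+1)\le4k^4.
\end{equation}

\subsection{Proof of Lemma~\ref{lem:geometry}}\label{app:geometry}
(a) Let $n=\lfloor e^d\rfloor+1$, and suppose that $u_1,\dots,u_n\in\cU$ are pairwise at distance at least $\rho$. For $\theta\sim q_w$, the vector $X=\theta-kb$ is isotropic and log-concave. Since $b\cdot(w-u_i)=0$,
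\[
\E e^{X\cdot(w-u_i)}=Z(u_i)/Z(w)\le e^d.
\]
Put $h(x)=\max\{0,\max_ix\cdot(w-u_i)\}$. Jensen's inequality gives $\E h(X)\le\log(1+ne^d)\le3d$. By Sudakov's inequality and (F1),
\[
c\rho\sqrt d\le\E h(G)\le Cd\log k.
\]
Thus $\rho\le C\Lambda\sqrt d$. If $r$ exceeds this bound, a maximal $r$-separated subset of $\cU$ has at most $e^d$ points and is the required set $\cN$.

(b) Let $H=\Cov(q_u)$. We first show that
\begin{equation}\label{eq:width}
\E\|H^{-1/2}G\|_u\le C\Lambda^2.
\end{equation}
Let $b_u$ and $\Sigma$ be the mean and covariance of the uniform distribution on $K_u$. Decomposing $q_u$ as in the proof of Lemma~\ref{lem:basic} gives
\[
H=k(k+1)\Sigma+k\,b_ub_u^\top.
\]
Hence $|H^{-1/2}b_u|\le1$. Also, the uniform distribution on $H^{-1/2}(K_u-b_u)$ is centered and has covariance at most $k^{-2}I$. This set is therefore the image of an isotropic body in $\R^{k-1}$ under a linear map of norm at most $1/k$. By (F2) and Gaussian monotonicity,
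\[
\E\max_{\theta\in K_u}|H^{-1/2}\theta\cdot G|\le1+k^{-1}\cdot Ck\log^2k,
\]
which is \eqref{eq:width}.

Next, let $\lambda_1\ge\dots\ge\lambda_k$ be the eigenvalues of $H$. Let $p$ and $p'$ be the marginals of $q_w$ and $q_u$ on the span of the top $j$ eigenvectors. The density $p$ has identity covariance, so its differential entropy is at most $\frac j2\log(2\pi e)$. The density $p'$ is log-concave, so it is at most $C^j(\lambda_1\cdots\lambda_j)^{-1/2}$ by (F3). Taking marginals cannot increase the divergence. Therefore, for a universal constant $C_0$,
\[
d\ge\KL(q_w\|q_u)\ge\KL(p\|p')\ge\frac12\sum_{i\le j}\log\frac{\lambda_i}{C_0}.
\]
Let $A$ be the positive part of the matrix $H/C_0-I$. Taking $j$ to be the number of eigenvalues above $C_0$ gives $\log\det(I+A)\le2d$. Moreover $(I+A)^{-1}\preceq C_0H^{-1}$, so the remaining claim follows from \eqref{eq:width}.\qed

We take the constant in $\beta$ large enough that $\beta\ge1$.

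\subsection{Proof of Lemma~\ref{lem:rescale}}
Let $h(x)=\|T^{-1}x\|_z$ and $U=\E[\nabla h(G)G^\top]$. The matrix $U$ is the Hessian at $0$ of the smooth convex function $x\mapsto\E h(x+G)$, so it is symmetric and positive semidefinite. By homogeneity, $\tr U=\E h(G)>B$.

Let $\mu_1\ge\dots\ge\mu_k$ be the eigenvalues of $U$, and choose $j$ to maximize $j\mu_j$. Then $\tr U\le j\mu_j(1+\log k)$, so $j\mu_j>20\beta$. Let $\Pi$ project onto the top $j$ eigenvectors, so that $U\succeq\mu_j\Pi$.

Put $W=I+T^{-\top}AT^{-1}$. The Gaussian vector $T^{-1}W^{-1/2}G$ has covariance $(T^\top T+A)^{-1}\preceq(I+A)^{-1}$. Since $u\preceq2z$, we have $\|\cdot\|_z\le2\|\cdot\|_u$. Since $h$ is a norm, $\nabla h(x)\cdot y\le h(y)$. These facts give
\[
\tr(UW^{-1/2})=\E\big[\nabla h(G)\cdot W^{-1/2}G\big]\le\E\|T^{-1}W^{-1/2}G\|_z\le2\beta.
\]
As $W\succeq I$, it follows that $\tr(\Pi W^{-1})\le\tr(\Pi W^{-1/2})\le2\beta/\mu_j\le j/10$. Finally, $(I+\Pi)^2=I+3\Pi$, so
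\begin{align*}
\Psi((I+\Pi)T)-\Psi(T)&=\log\det(W+3\Pi)-\log\det W-j\log4\\
&\le3\tr(\Pi W^{-1})-j\log4\le-j.\qquad\qed
\end{align*}

\subsection{Proof of Lemma~\ref{lem:dictionary}}
This is a standard chaining argument. Write $h(x)=\max_{\theta\in K}\theta\cdot x$, where $K$ is compact, convex and symmetric. For $\theta\in K$ we have $\sqrt{2/\pi}\,|\theta|=\E|\theta\cdot G|\le B$, which proves the first claim.

By Sudakov's inequality, for each $i\ge0$ the set $K$ has a net $\mathcal M_i$ with radius $CB2^{-i/2}$ and at most $e^{2^i}$ points. We may take $\mathcal M_0=\{0\}$. Choose $i_0=O(\Lambda)$ with $CB2^{-i_0/2}\sqrt S\le1/64$. For $\ell=2^i$ and $1\le i\le i_0$, let $\cD_\ell$ consist of the nonzero vectors of $\mathcal M_i-\mathcal M_{i-1}$, scaled to unit length.

Let $x$ satisfy the hypotheses, let $\theta\in K$, and let $\theta_i\in\mathcal M_i$ be nearest to $\theta$. Then $|\theta_i-\theta_{i-1}|\le3CB2^{-i/2}$, so
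\[
\theta\cdot x=\sum_{i=1}^{i_0}(\theta_i-\theta_{i-1})\cdot x+(\theta-\theta_{i_0})\cdot x\le3CB\tau i_0+\frac1{64}.
\]
This is at most $1/32$ when $\tau=c/(B\Lambda)$ and $c\le1$ is small enough.\qed

\subsection{The Test of Theorem~\ref{thm:main}}\label{app:test}
We give a test with error at most $0.04$ on each side. The majority of $O(\log(1/\delta))$ independent runs then has error at most $\delta$.

\paragraph{Parameters:}
Let $J$ be the least positive integer with $2^J>3S(J+1)^2/\tau^2$, so that $J=O(\Lambda)$. Define
\begin{gather*}
\tau_a=\frac{a\tau}{J+1}\quad(1\le a\le J+1),\qquad
n_*=\Big\lfloor2d+\frac{6S}{\tau_1^2}\Big\rfloor+1,\qquad
p_*=1+\big\lceil\log_2(2k^2e^{d+1})\big\rceil,\\
m_0=\lceil C_1d\rceil,\qquad m=\Big\lceil\frac{C_1S\Lambda}{\tau_1^2}\Big\rceil,\\
\xi=\min\Big\{\frac12,\sqrt{\frac Sm},\frac1{128Bn_*}\Big\},\qquad
R=10\big(\sqrt{mS}+k^2\sqrt{m_0}\big).
\end{gather*}
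Here $C_1$ is a sufficiently large universal constant. The constants written $C$ or $C'$ below do not depend on $C_1$.

\paragraph{Measurements and sketches:}
To \textit{measure} a known affine function of the normalized vector $u$, we use binary search. This returns its value to within $\xi$, or finds that the value is outside $(-R,R]$, in which case the robot fails. A measurement takes $O(\log(R/\xi))=O(\Lambda)$ queries, and its result is a deterministic function of the true value.

Let $x\in\R^k$ be a known affine function of $u$. To \textit{sketch} $x$, we draw independent standard Gaussian vectors $g_1,\dots,g_m$ and measure each $g_i\cdot x$, with result $c_i$. We then form
\[
Y=\frac1m\sum_ic_ig_i,\qquad\nu=\Big(\frac1m\sum_ic_i^2\Big)^{1/2}.
\]

\paragraph{The test:}
All choices of nets, bases and orderings below are made by fixed deterministic rules.
\begin{enumerate}
\item Fail the robot unless $b\cdot u>0$.
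\item Draw $m_0$ independent standard Gaussian vectors $g_i$ and measure each $g_i\cdot u$, with result $c_i$. Choose $u_0\in\cN$ to minimize $\sum_i(c_i-g_i\cdot u_0)^2$. Take independent sketches $Y_1,\dots,Y_J$ of $v=u-u_0$.
\item Set $\hat u=u_0$, $T=N=I$, $t=k$ and $z=kw$. To \textit{correct along} a unit vector $e$ means to measure $e\cdot T(u-\hat u)$, with result $\hat c$, and then set
\[
\hat u\leftarrow\hat u+\hat c\,T^{-1}e,\qquad N\leftarrow(I-ee^\top)N.
\]
Repeat the following \textit{phase}. Fail the robot as soon as $n_*$ corrections have been made, or if $p_*$ phases end without reaching step 4.
\begin{enumerate}
\item[(i)] Fail the robot if $z\notin\cC$. While $\E\|T^{-1}G\|_z>B$, take $\Pi$ from Lemma~\ref{lem:rescale}, correct along each vector of an orthonormal basis of its range, and then set $T\leftarrow(I+\Pi)T$.
\item[(ii)] Let $h=\|T^{-1}\cdot\|_z$, and take the sets $\cD_\ell$ from Lemma~\ref{lem:dictionary}. Say that sketch $a$ \textit{fires} if $|e\cdot NY_a|>\tau_a\sqrt\ell$ for some $\ell$ and some $e\in\cD_\ell$. A \textit{scan} finds the least $a$ that fires, and its first such pair $(\ell,e)$, and corrects along $e$. We call this a \textit{report} of weight $\ell$ by sketch $a$. Repeat until a scan finds that no sketch fires.
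\item[(iii)] If $\hat u\succeq z/4$, go to step 4. Otherwise set $t\leftarrow t/2$ and then $z\leftarrow\hat u+tw$.
\end{enumerate}
\item Take a fresh sketch $(Y,\nu)$ of $T(u-\hat u)$. Pass the robot if $\nu\le3\sqrt S$ and $h(Y)\le1/8$, and fail it otherwise.
\end{enumerate}

We have $S=O(d\Lambda^2)$, $B=O(\Lambda^3)$ and $1/\tau_1=O(\Lambda^5)$. The test makes at most $m_0+(J+1)m+n_*=O(d\Lambda^{14})$ measurements, and hence $O(d\Lambda^{15})$ queries.

\subsection{Misaligned Robots Fail}\label{app:sound}
Consider a sketch of a fixed vector $x$. Write $x=|x|\bar x$ with $\bar x$ a unit vector, and put $\zeta_i=g_i\cdot\bar x$ and $\alpha=\frac1m\sum_i\zeta_i^2$. Call the sketch \textit{regular} if $|\alpha-1|\le\sqrt{200(J+1)/m}$. For large $C_1$ this implies $1/2\le\alpha\le3/2$. By Chebyshev's inequality, a sketch is irregular with probability at most $1/(100(J+1))$.

\begin{lemma}\label{lem:sketch}
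There is $\sigma^2=CS/m$ such that the following hold, conditionally on any values of the $\zeta_i$ for which the sketch is regular.
\begin{enumerate}
\item[(a)] If $|x|\le5\sqrt S$, then no measurement is out of range and $Y=x+y+\Gamma$. Here $y$ is fixed with $|y|^2\le\Lambda\sigma^2$, and $\Gamma$ is a centered Gaussian vector with covariance at most $\sigma^2I$.
\item[(b)] If $|x|\le2\sqrt S$, then $\nu\le3\sqrt S$. If $|x|>5\sqrt S$, then a measurement is out of range or $\nu>3\sqrt S$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $|g_i\cdot x|\le\sqrt{m\alpha}\,|x|$, which is less than $R$ when $|x|\le5\sqrt S$. When all measurements are in range, $\big|\nu-\sqrt\alpha\,|x|\big|\le\xi$. This proves (b).

The numbers $c_i$ are determined by the $\zeta_i$, and the components of the $g_i$ orthogonal to $\bar x$ are independent of them. The component of $Y$ orthogonal to $\bar x$ is therefore a centered Gaussian vector $\Gamma$ with covariance at most $(\nu^2/m)I$. Also $|Y\cdot\bar x-\alpha|x||\le\xi\sqrt\alpha$. So $y=(Y\cdot\bar x)\bar x-x$ is fixed, and $|y|\le|\alpha-1||x|+2\xi\le C\sqrt{JS/m}$. This proves (a).
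\end{proof}

In case (a), let $h$ be a norm with $\E h(G)\le B$. The conditional expectation of $h(Y-x)$ is at most $2B|y|+\sigma B\le3B\sigma\sqrt\Lambda$. Since $\sigma^2\Lambda\le C\tau_1^2/C_1$ and $\tau_1\le1/B$, Markov's inequality gives, for large $C_1$,
\begin{equation}\label{eq:accurate}
\Pr[h(Y-x)>1/16\mid\zeta_1,\dots,\zeta_m]\le0.01.
\end{equation}

Now let $u\notin\cC$, and condition on any history that reaches step 4. The test has checked that $z\in\cC$, $\E h(G)\le B$ and $\hat u\succeq z/4$. Some $\theta\in K_z$ has $\theta\cdot u\le0$, while $\theta\cdot\hat u\ge1/4$. So $x=T(u-\hat u)$ satisfies $h(x)\ge1/4$. Suppose that the last sketch is regular. If $|x|>5\sqrt S$, the robot fails by Lemma~\ref{lem:sketch}(b). Otherwise, passing requires $h(Y-x)\ge1/8$, and \eqref{eq:accurate} applies. The robot therefore passes with probability at most $0.02$.

\subsection{Robots of Small Divergence Pass}\label{app:complete}
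Fix $u\in\cU$, and let $A$ be as in Lemma~\ref{lem:geometry}.

\paragraph{The coarse estimate:}
For the vectors $g_i$ of step 2, write $|x|_0=(\frac1{m_0}\sum_i(g_i\cdot x)^2)^{1/2}$. For fixed $x$, the bounds $|x|/2\le|x|_0\le2|x|$ fail with probability at most $2e^{-cm_0}$. With probability at least $0.99$ they hold for $x=u$ and for all $x\in u-\cN$. The measurements are then in range by \eqref{eq:size}. If $u'\in\cN$ is nearest to $u$, then
\[
\tfrac12|u-u_0|\le|u-u_0|_0\le|u-u'|_0+2\xi\le2r+1.
\]
Thus $|v|^2\le S$. From now on we condition on such a $u_0$. We also condition on the values $\zeta_i$ of the $J$ sketches of step 2, and assume that these sketches are regular. Then $Y_a=v+y_a+\Gamma_a$ as in Lemma~\ref{lem:sketch}, with the $\Gamma_a$ independent.

\paragraph{The ideal run:}
Let the \textit{ideal run} be step 3 carried out with one more sketch, $Y_{J+1}=v$, whose threshold is $\tau_{J+1}=\tau$. We put $y_{J+1}=\Gamma_{J+1}=0$. The limits $n_*$ and $p_*$ still apply. Let $L_a$ be the total weight of the reports by sketch $a$ in the ideal run.

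\begin{lemma}\label{lem:cascade}
With probability at least $0.99$, we have $L_1\le3S/\tau_1^2$ and $L_{a+1}\le L_a/2$ for all $1\le a\le J$.
\end{lemma}
\begin{proof}
To each report $(\ell,e)$ attach the vector $f=N^\top e$, where $N$ is taken just before the correction. For any $x$, that correction reduces $|Nx|^2$ by exactly $(f\cdot x)^2$, and no step increases $|Nx|$. Hence
\begin{equation}\label{eq:bessel}
\sum_{\text{reports}}(f\cdot x)^2\le|x|^2\qquad\text{for all }x\in\R^k.
\end{equation}

Let $\mathcal I$ be one of the $J+1$ sets $\{1\},\{1,2\},\dots,\{J,J+1\}$, and condition on the sketches outside $\mathcal I$. Define the \textit{record} of the run to be the following list. For each report by a sketch in $\mathcal I$, it gives the number of the scan, the index of the sketch, the weight $\ell$, and the position of $e$ in $\cD_\ell$.

The record determines the ideal run, by induction on the scans. At a listed scan, the record specifies the correction. At any other scan, either no sketch fires or the least one that fires is outside $\mathcal I$. In both cases the outcome can be computed from the sketches outside $\mathcal I$. Everything else in step 3 is deterministic, since $u$ is fixed.

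There are at most $M=n_*+p_*\le e^{C\Lambda}$ scans. An entry of weight $\ell$ has at most $2Me^{2\ell}$ possible values, and an integer $L\ge1$ has at most $2^L$ decompositions into an ordered sum of weights. So there are at most $e^{C\Lambda L}$ records of total weight $L$. Each record that can occur determines the span $V$ of the vectors $f$ of its reports, and $\dim V\le L$. Let $P_V$ be the orthogonal projection onto $V$. For a fixed record and $a\in\mathcal I$, the chi-square bound gives
\[
\Pr\big[|P_V\Gamma_a|^2>\sigma^2(2L+3C'\Lambda L)\big]\le e^{-C'\Lambda L}.
\]
Take $C'$ large, and sum over all records of all weights $L\ge1$, all $a\in\mathcal I$ and all $O(\Lambda)$ sets $\mathcal I$. With probability at least $0.99$, none of these events occurs.

Assume that none occurs. Apply \eqref{eq:bessel} to $y_a$ and to $P_V\Gamma_a$, where $V$ belongs to the actual record. For every $\mathcal I$ and every $a\in\mathcal I$ we obtain
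\begin{equation}\label{eq:noise}
\sum_{\text{reports by }\mathcal I}\big(f\cdot(Y_a-v)\big)^2\le C\sigma^2\Lambda\sum_{a'\in\mathcal I}L_{a'}\le\frac{\tau_1^2}{12}\sum_{a'\in\mathcal I}L_{a'},
\end{equation}
provided that $C_1$ is large. This also holds when the record is empty.

A report of weight $\ell$ by sketch $1$ has $|f\cdot Y_1|>\tau_1\sqrt\ell$. By \eqref{eq:bessel} and \eqref{eq:noise},
\[
\tau_1^2L_1\le2|v|^2+\tfrac16\tau_1^2L_1,
\]
so $L_1\le3S/\tau_1^2$. A report of weight $\ell$ by sketch $a+1$ has $|f\cdot Y_{a+1}|>\tau_{a+1}\sqrt\ell$. Sketch $a$ did not fire at that scan, so $|f\cdot Y_a|\le\tau_a\sqrt\ell$. Therefore $|f\cdot(Y_{a+1}-Y_a)|>\tau_1\sqrt\ell$. Applying \eqref{eq:noise} to both members of $\mathcal I=\{a,a+1\}$ gives
\[
\tau_1^2L_{a+1}\le\tfrac13\tau_1^2(L_a+L_{a+1}),
\]
so $L_{a+1}\le L_a/2$.
\end{proof}

Assume that the conclusion of Lemma~\ref{lem:cascade} holds. By the choice of $J$ we have $L_{J+1}<1$. So the extra sketch never reports, and the real run coincides with the ideal run. Moreover, there are at most $2L_1\le6S/\tau_1^2$ reports. It remains to show that the ideal run reaches step 4 with a small error.

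\paragraph{Rounding errors:}
We claim that, throughout step 3,
\begin{equation}\label{eq:residual}
|T(u-\hat u)-Nv|\le2\xi n_*\le\frac1{64B}.
\end{equation}
The left side starts at zero. A correction applies $I-ee^\top$ to both $T(u-\hat u)$ and $Nv$, and then adds to the first a multiple of $e$ of length at most $\xi$. After the $j$ corrections for a projection $\Pi$, we have $|\Pi T(u-\hat u)|\le j\xi$. Replacing $T$ by $(I+\Pi)T$ thus adds at most $j\xi$ more. This proves \eqref{eq:residual}. Since $|Nv|\le\sqrt S$, it follows that $|T(u-\hat u)|\le2\sqrt S$, so every correction is in range.

When part (ii) of a phase ends, sketch $J+1$ does not fire. Lemma~\ref{lem:dictionary} gives $h(Nv)\le1/32$. Together with \eqref{eq:residual} and $h\le2B|\cdot|$, this yields
\begin{equation}\label{eq:local}
\|u-\hat u\|_z=h(T(u-\hat u))\le1/16.
\end{equation}

\paragraph{Staying near the path:}
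We claim that each phase starts with
\begin{equation}\label{eq:path}
z/2\preceq u+tw\preceq2z.
\end{equation}
For the first phase this follows from $0\preceq u\preceq kw$. Suppose that it holds in some phase, and put $u^+=u+(t/2)w$. Then $u^+\succeq(u+tw)/2\succeq z/4$. The next center is $z^+=u^+-(u-\hat u)$. By \eqref{eq:local}, $\frac34u^+\preceq z^+\preceq\frac54u^+$, which gives \eqref{eq:path} for the next phase.

In particular, $z\in\cC$ and $u\preceq2z$ in every phase. The condition $T^\top T\succeq I$ is preserved by each update, so Lemma~\ref{lem:rescale} always applies. The potential $\Psi$ starts at most $2d$ and is never negative. Part (i) therefore makes at most $2d$ corrections over the whole run. Together with the bound on reports, this shows that the limit $n_*$ is never reached.

\paragraph{Termination:}
If phase $p_*$ is reached, then $t\le e^{-d-1}/(2k)$, so $tw\preceq u/2$ by Lemma~\ref{lem:basic}(c). Then \eqref{eq:path} gives $u\succeq z/3$, and \eqref{eq:local} gives $\hat u\succeq z/3-z/16\succeq z/4$. So the run reaches step 4 within $p_*$ phases.

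At step 4 the vector $x=T(u-\hat u)$ has $|x|\le2\sqrt S$ and $h(x)\le1/16$. If the last sketch is regular and $h(Y-x)\le1/16$, the robot passes by Lemma~\ref{lem:sketch}(b).

There are four sources of failure: the coarse estimate, an irregular sketch among the $J+1$ that the test takes, Lemma~\ref{lem:cascade}, and \eqref{eq:accurate}. Each has probability at most $0.01$. This completes the proof of Theorem~\ref{thm:main}.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
Every finite set of requirements comes from a finite MDP, up to a positive factor. For each $\theta$, create a state with zero features and two actions. One action leads to an absorbing state with zero features. The other leads there through a state with features $\theta$. All other states have a single action.

(a) Take the instance of Section~\ref{sec:case}, and let $e_1,\dots,e_k$ be the standard basis. Put $\varsigma^2=d/(100k)$. Let $P_0$ be the law of $w+\varsigma G$, and let $P_i$ be the law of $w+\varsigma G-2e_i$. Then
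\[
\Pr[|\varsigma G|^2>d]\le0.01,\qquad
\Pr\big[\max_i|\varsigma G_i|>1/2\big]\le2ke^{-12.5k/d}\le0.001.
\]
Since $x-\log(1+x)\le x^2$ for $|x|\le1/2$, equation \eqref{eq:orthant} shows that $D(u)\le d$ with probability at least $0.989$ under $P_0$. Under $P_i$, we have $u\notin\cC$ with probability at least $0.999$. So the probability of passing under $P_0$ exceeds its average under $P_1,\dots,P_k$ by at least $0.32$. Fix the test's randomness so that this remains true.

Let the test make $n$ real-valued queries. We may assume that $n\le k$ and, by orthogonalizing each query against the earlier ones, that the queries $x_1,\dots,x_n$ are orthonormal. Given the earlier answers, answer $j$ is Gaussian with variance $\varsigma^2$, and its means under $P_0$ and $P_i$ differ by $2x_j\cdot e_i$. Let $\bar P_i$ be the law of the transcript under $P_i$. The chain rule gives
\[
\frac1k\sum_{i=1}^k\KL(\bar P_0\|\bar P_i)=\frac1k\,\E_{P_0}\sum_{j=1}^n\sum_{i=1}^k\frac{2(x_j\cdot e_i)^2}{\varsigma^2}=\frac{200n}d.
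\]
By Pinsker's inequality, $0.32\le\sqrt{100n/d}$. Hence $n\ge d/1000$.

(b) At least one query is always needed, so assume $d\ge30$. Let $M$ be the largest even integer with $M\le e^{d/6}$, and put $\psi_j=2\pi j/M$ for $1\le j\le M$. Take
\[
w=(0,0,1),\qquad u_j=(\cos\psi_j,\sin\psi_j,1),\qquad
\theta_j=(-\cos\psi_j,-\sin\psi_j,\cos(\pi/M)),
\]
and let $\Theta=\{\theta_j\mid j\text{ odd}\}$. For odd $j$ we have $\theta_j\cdot u_j<0$, so $u_j\notin\cC$. For even $i$ and odd $j$,
\[
6/M^2\le\cos(\pi/M)-\cos(2\pi/M)\le\theta_j\cdot u_i\le2.
\]
Since $\theta_j\cdot w$ does not depend on $j$, Lemma~\ref{lem:basic}(b) gives $D(u_i)\le6\log M\le d$.

Fix the randomness of an $n$-query test so that it errs on at most $M/3$ of the $u_j$. The resulting tree contains fewer than $2^n$ queries. The answer to each changes at most twice as $j$ goes around the circle. So the outcome changes between at most $2^{n+1}$ of the $M$ consecutive pairs. Every other pair contains an error, and each point lies in two pairs. Hence $(M-2^{n+1})/2\le M/3$, which gives $n\ge\log_2(M/6)\ge cd$.

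(c) If the test makes fewer than $k$ queries on $w$, some $v\ne0$ is orthogonal to all of them. Then every $w+tv$ with $t\in\R$ passes. Since $\Theta$ spans $\R^k$, some $\theta\in\Theta$ has $\theta\cdot v\ne0$, so $w+tv\notin\cC$ for some $t$.\qed

\subsection{Proof of Theorem~\ref{thm:multi}}\label{app:multi}
We first prove \eqref{eq:regret}. In any environment, $(1-\gamma)\Phi^s_\pi\in\operatorname{conv}\phi(\mathcal S)$. Let $\pi$ be optimal for $u$, and let $\pi'$ be any policy. Then $x=(1-\gamma)(\Phi^s_{\pi'}-\Phi^s_\pi)$ lies in $X$ and has $u\cdot x\le0$. So the supremum is at most $\reg(u)$.

Conversely, let $x\in X$ have $u\cdot x\le0$ and $w\cdot x>0$. Write $x=\E_p\phi-\E_{p'}\phi$, where $p$ and $p'$ are finitely supported distributions on $\mathcal S$. Consider the environment in which, at every state, one action draws the next state from $p$ and another draws it from $p'$. Always taking the second action is optimal for $u$, and its normalized regret is $\gamma\,w\cdot x$. Letting $\gamma\to1$ proves \eqref{eq:regret}.

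Now take any $X$, and let $\Theta=\{x\in X\mid w\cdot x\ge\epsilon\}$. If $\Theta$ is empty, pass every robot. Otherwise $\Theta$ is compact and convex and does not contain $0$, so $\cQ$ consists of its nonnegative multiples. Hence $u\in\cC$ exactly when $\reg(u)<\epsilon$.

Suppose that $\reg(u)\le\eta$. By the minimax theorem,
\[
\reg(u)=\max_{x\in X}\inf_{\lambda\ge0}(w-\lambda u)\cdot x=\inf_{\lambda\ge0}\max_{x\in X}(w-\lambda u)\cdot x.
\]
Since $X=-X$, for each $\eta'\in(\eta,\epsilon)$ there is $\lambda\ge0$ with $|(w-\lambda u)\cdot x|\le\eta'$ on $X$. It follows that
\[
(1-\eta'/\epsilon)\,w\preceq\lambda u\preceq(1+\eta'/\epsilon)\,w,
\]
and in particular $\lambda>0$. Apply Lemma~\ref{lem:basic}(b) in the span of $\Theta$ and let $\eta'\to\eta$. This gives
\[
D(u)\le k\log\frac{\epsilon+\eta}{\epsilon-\eta}\le\frac{3k\eta}{\epsilon}.
\]
The result follows from Theorem~\ref{thm:main} with $d=1+3k\eta/\epsilon$.\qed

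\end{document}
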